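# The Exact Price of Refuting Each Competitor with a Few Scenarios in Robust Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies Bayesian ranking and selection with input uncertainty, where alternatives are compared by their worst-case means. Existing allocation policies replace the posterior probability of correct selection by a lower bound in which one scenario represents each competitor. We determine how much of the optimal posterior error exponent this replacement can lose. With unequal variances, the optimal allocation may need every alternative-scenario pair, and the customary worst-case scenarios may retain an arbitrarily small fraction of the exponent. Nevertheless, one well-chosen scenario per competitor always retains the fraction $1-1/e$, and this is sharp for Gaussian outputs. For exponential dispersion models and $r$ scenarios per competitor, the sharp fraction is $1-1/U(r)$, where $U$ is the renewal function of the uniform distribution. Finding the best scenarios is NP-hard, but a two-stage procedure based on convex optimization attains the guarantee.

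**Keywords:** Simulation optimization, Robust ranking and selection, Input uncertainty, Bayesian, Additive allocation.

## 1. Introduction

Simulation is often the only practical way to compare designs of a complex stochastic system, and its cost limits the number of replications. Ranking and selection (R&S) procedures decide how to spend these replications. Fixed-budget approaches include optimal computing budget allocation (Chen et al., 2000), large deviations analysis (Glynn & Juneja, 2004), and stochastic control (Peng et al., 2018). A Bayesian procedure can be judged by the exponential rate at which its posterior error probability decreases (Russo, 2020).

Robust R&S evaluates each of $k$ alternatives under $m$ input scenarios and seeks the largest worst-case mean. Its literature centers on $k+m-1$ critical pairs: all scenarios of the best alternative and the worst-case scenario of each competitor. Fan et al. (2020) bounded the error using these pairs, and Gao et al. (2017) and Wan et al. (2024) derived allocations supported on them. Li et al. (2025) proved that a consistent procedure can sample only $k+m-1$ pairs infinitely often, and that these need not include the true worst-case scenarios. For Bernoulli outputs, Kaufmann and Koolen (2017), following Garivier et al. (2016), proved that restricting the exact allocation problem to the critical pairs loses nothing. In that model the mean determines the variance.

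The starting point of this work is Xiao and Wei (2023). They introduced the posterior probability of correct selection $PCS_W$ in their equation (5), and built their dynamic policy on the lower bound in their equation (6). The two quantities describe different tasks. The first is the probability that the selected alternative is best. The second also requires a named scenario of each competitor, which we call a *witness*, to show that this competitor is worse. We ask how much more simulation the second task requires, and how the answer changes when each competitor may have $r$ witnesses.

Let $\Gamma$ be the optimal exponent for $PCS_W$, and let $\Gamma_r$ be the optimal exponent with $r$ witnesses per competitor. Let $U(x)$ be the expected number of independent uniform $(0,1)$ variables needed for their sum to exceed $x$. Our main result is

$$\inf_{\text{instances}}\frac{\Gamma_r}{\Gamma}=\gamma_r\triangleq 1-\frac1{U(r)}\qquad\text{for every } r\ge1. \tag{1}$$

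In particular, $\gamma_1=1-1/e$ and $\gamma_2=1-1/(e^2-e)$. The guarantee does not depend on $k$, $m$, the means, or the variances. For $r=1$, the infimum is already approached by Gaussian instances with $m=2$. To our knowledge, no earlier work quantifies this loss under unequal variances. Optimizing over witnesses is an instance of selection with multiple correct answers (Degenne & Koolen, 2019; Wang & You, 2026). That theory gives variational formulas for such exponents, but does not compare $\Gamma_r$ with $\Gamma$.

Section 2 formulates the problem and identifies the exponents. Section 3 constructs an allocation with few witnesses. Section 4 proves sharpness and analyzes other choices of witnesses. Section 5 gives a procedure and numerical values, and Section 6 concludes.

## 2. Problem Formulation

Let $\mu_{i,d}$ be the true mean of alternative $i\in\{1,\dots,k\}$ in scenario $d\in\{1,\dots,m\}$. Let $d_i\in\arg\min_d\mu_{i,d}$ be a worst-case scenario.

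**Assumption 1.** Outputs are independent across pairs and replications. Each output of $(i,d)$ has density $\exp\{(\theta x-b_i(\theta))/\sigma_{i,d}^2\}$ with respect to a measure that does not depend on $\theta$, and $\sigma_{i,d}^2$ is known. Its mean is $\mu=b_i'(\theta)$ and its variance is $\sigma_{i,d}^2V_i(\mu)$. All means range over a common open interval $M$, on which each $V_i$ is positive and continuous. They have independent priors with positive densities on $M$.

These are exponential dispersion models (Jørgensen, 1987), and the family may vary between alternatives. The Gaussian model of Xiao and Wei (2023) is the case $V_i\equiv1$.

**Assumption 2.** The best alternative is unique and is labeled 1, so that $v\triangleq\min_l\mu_{1,l}>\mu_{i,d_i}$ for $i\ge2$.

After $T$ replications, a policy reports an alternative $a$ and a *witness system* $S=(S_i)_{i\ne a}$ of nonempty sets of scenarios. Writing $\lambda$ for a posterior draw of the means, define

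$$PCS(a,S)=P\Big\{\min_l\lambda_{a,l}>\min_{d\in S_i}\lambda_{i,d}\ \text{ for all } i\ne a\ \Big|\ \mathcal F_T\Big\}.$$

If every $S_i$ contains all scenarios, this is $PCS_W$. If $S_i$ contains only the posterior worst-case scenario, it is the lower bound of Xiao and Wei (2023).

The information costs of raising a competitor's mean to $x$, and of lowering a mean of alternative 1 to $x$, are

$$\varphi_{i,d}(x)=\int_{\inf M}^{x}\frac{(z-\mu_{i,d})_+}{\sigma_{i,d}^2V_i(z)}\,dz,\qquad \psi_l(x)=\int_x^{\sup M}\frac{(\mu_{1,l}-z)_+}{\sigma_{1,l}^2V_1(z)}\,dz. \tag{2}$$

For Gaussian outputs they equal $(x-\mu_{i,d})_+^2/(2\sigma_{i,d}^2)$ and $(\mu_{1,l}-x)_+^2/(2\sigma_{1,l}^2)$. For an allocation $n\in\mathbb R_+^{k\times m}$ with total $|n|$, put

$$I_S(n)=\min_{i\ge2}\ \min_l\ \inf_{x\in M}\Big\{n_{1,l}\psi_l(x)+\sum_{d\in S_i}n_{i,d}\varphi_{i,d}(x)\Big\}. \tag{3}$$

We omit $S$ when it contains all scenarios. By monotonicity of $\varphi$ and $\psi$, the infimum can be restricted to any compact interval containing all the means. Hence $I_S$ is jointly continuous in $(n,\mu)$. It is also concave, nondecreasing, and positively homogeneous in $n$.

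The next theorem is a version of the posterior large deviations estimate of Russo (2020). We fix the true means and generate an infinite output sequence for each pair in advance. The posterior then depends on the policy only through its counts $n$.

**Theorem 1.** Almost surely, as $T\to\infty$, uniformly over $S$ and integer allocations with $|n|=T$,

$$-\log\big(1-PCS(a,S)\big)=\begin{cases}I_S(n)+o(T),&a=1,\\ o(T),&a\ne1.\end{cases}$$

*Proof:* Consider one pair with $n$ observations, and define both functions in (2) for it. The log-likelihood ratio of $\lambda$ against the true mean $\mu$ is $nL_n(\lambda)$, where

$$L_n(\lambda)=\int_\mu^\lambda\frac{\bar X_n-z}{\sigma^2V(z)}\,dz .$$

Almost surely $\bar X_n\to\mu$. For large $n$, the function $L_n$ is unimodal with mode $\bar X_n$, and it converges locally uniformly to $-(\varphi+\psi)$. The prior integral of $e^{nL_n}$ is therefore $e^{o(n)}$.

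For $x>\mu$ and large $n$, the integral over $\{\lambda\ge x\}$ is at most $e^{nL_n(x)}$. It is at least $e^{nL_n(x+\delta)}$ times the prior mass of $[x,x+\delta]$. Letting $\delta\downarrow0$, and treating $x\le\mu$ by monotonicity, we get posterior probability $e^{-n\varphi(x)+o(n)}$ for $\{\lambda\ge x\}$. Likewise, $\{\lambda\le x\}$ has probability $e^{-n\psi(x)+o(n)}$. These probabilities are positive for each $n$, so the errors are $o(T)$ uniformly over $n\le T$.

For $a=1$, failure is the union over $i$ and $l$ of the events $E=\{\lambda_{1,l}\le Y\}$, where $Y=\min_{d\in S_i}\lambda_{i,d}$. For each $x$, the event $E$ contains $\{\lambda_{1,l}\le x\le Y\}$. By independence, the exponent of the latter event is the expression in braces in (3).

Conversely, take a grid $x_0<\dots<x_J$ in $M$ spanning all the means. Then $E$ is covered by $\{\lambda_{1,l}\le x_0\}$, $\{Y\ge x_J\}$, and the events $\{\lambda_{1,l}\le x_{j+1},\,Y\ge x_j\}$. Applying both bounds on the grid and refining it proves the first case.

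For $a\ne1$, choose $x\in(\mu_{a,d_a},v)$. Failure contains $\{\lambda_{a,d_a}\le x\le\min_l\lambda_{1,l}\}$, which has probability $e^{-o(T)}$. ∎

Let $\Gamma(S)=\max_{|\alpha|=1}I_S(\alpha)$, and define

$$\Gamma=\max_{|\alpha|=1}I(\alpha),\qquad \Gamma_r=\max_{S:\ |S_i|\le r}\Gamma(S),\qquad \Gamma_W=\Gamma\big((\{d_i\})_{i\ge2}\big).$$

These numbers are positive by Assumption 2. By Theorem 1, no adaptive policy that reports at most $r$ witnesses per competitor has an exponent above $\Gamma_r$, even if it samples every pair. Homogeneity gives the budget form

$$1/\Gamma(S)=\inf\{|n|:\ I_S(n)\ge1\}. \tag{4}$$

## 3. Efficient Allocation with Few Witnesses

This section converts an optimal allocation into one with few witnesses. The renewal function satisfies $U=0$ on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and obeys

$$U(0)=1,\qquad U'(x)=U(x)-U(x-1)\quad\text{for a.e. }x>0. \tag{5}$$

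This follows by differentiating $U(x)=1+\int_{x-1}^xU(z)\,dz$. For $s\in(0,1)$, define the nodes

$$t_j(s)=\frac{U(s+j-1)}{U(r)},\qquad j=0,\dots,r. \tag{6}$$

Then $t_0=0$ and $t_j'=t_j-t_{j-1}$ for $j\ge1$. As $s$ varies, $t_1,\dots,t_r$ sweep consecutive intervals from $1/U(r)$ to 1. Every integrable function $c$ therefore satisfies

$$\int_0^1\sum_{j=1}^r\big(t_j(s)-t_{j-1}(s)\big)\,c\big(t_j(s)\big)\,ds=\int_{1/U(r)}^1c(u)\,du. \tag{7}$$

We also need the fact that the normalized costs of one competitor are ordered.

**Lemma 1.** If $\mu_{i,d}\ge\mu_{i,d'}$, $y>\mu_{i,d}$, and $x\le y$, then

$$\frac{\varphi_{i,d}(x)}{\varphi_{i,d}(y)}\le\frac{\varphi_{i,d'}(x)}{\varphi_{i,d'}(y)}.$$

*Proof:* Both sides vanish if $x\le\mu_{i,d'}$. For $z>\mu_{i,d'}$, the ratio $\varphi_{i,d}'(z)/\varphi_{i,d'}'(z)$ is a positive multiple of $(z-\mu_{i,d})_+/(z-\mu_{i,d'})$, which is nondecreasing. The ratio $\varphi_{i,d}/\varphi_{i,d'}$ is a running weighted average of this function, so it is nondecreasing too. ∎

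**Theorem 2.** Every instance satisfies $\Gamma_r\ge\gamma_r\Gamma$ for every $r\ge1$.

*Proof:* Take $n$ with $I(n)\ge1$ and $|n|=1/\Gamma$. Write

$$g=\min_l n_{1,l}\psi_l,\qquad f_i=\sum_dn_{i,d}\varphi_{i,d}.$$

The condition $I(n)\ge1$ says that $g+f_i\ge1$ on $M$ for every $i\ge2$.

Step 1: We express $f_i$ as an average. Since $g(v)=0$, we have $f_i(v)\ge1$, so there is $x_i\le v$ with $f_i(x_i)=1$. The numbers $p_{i,d}=n_{i,d}\varphi_{i,d}(x_i)$ sum to one over $d$.

Order the scenarios with $p_{i,d}>0$ by decreasing mean, and give them consecutive subintervals of $(0,1]$ of lengths $p_{i,d}$. Let $D_i(u)$ be the scenario whose interval contains $u$, and set

$$c_i(u)=\frac1{\varphi_{i,D_i(u)}(x_i)},\qquad \chi_i(u,x)=c_i(u)\,\varphi_{i,D_i(u)}(x).$$

Scenarios with $p_{i,d}=0$ contribute nothing to $f_i$ below $x_i$. Thus

$$\int_0^1c_i(u)\,du\le\sum_dn_{i,d},\qquad f_i(x)=\int_0^1\chi_i(u,x)\,du\quad\text{for }x\le x_i. \tag{8}$$

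Step 2: Fix $s$ and define a new allocation $\tilde n(s)$. Pair $(1,l)$ receives $n_{1,l}/t_r$. For each $i\ge2$ and $j=1,\dots,r$, pair $(i,D_i(t_j))$ receives $(t_j-t_{j-1})c_i(t_j)/t_r$, with repeated contributions added. Each competitor now uses at most $r$ scenarios, and these form a witness system $S(s)$. The new functions are

$$\tilde g=\frac g{t_r},\qquad \tilde f_i(x)=\sum_{j=1}^r\frac{t_j-t_{j-1}}{t_r}\,\chi_i(t_j,x).$$

For $x\ge x_i$, we have $\tilde f_i(x)\ge1$. For $x\le x_i$, Lemma 1 shows that $1-\chi_i(u,x)$ is nonnegative and nonincreasing in $u$. Hence

$$g(x)\ge\int_0^1\big(1-\chi_i(u,x)\big)\,du\ge\sum_{j=1}^r(t_j-t_{j-1})\big(1-\chi_i(t_j,x)\big)=t_r\big(1-\tilde f_i(x)\big).$$

It follows that $I_{S(s)}(\tilde n(s))\ge1$ for every $s$.

Step 3: We average the budget. By (7) and (8),

$$\int_0^1t_r(s)\,|\tilde n(s)|\,ds=\sum_ln_{1,l}+\sum_{i\ge2}\int_{1/U(r)}^1c_i(u)\,du\le\frac1\Gamma .$$

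Taking $c\equiv1$ in (7) gives $\int_0^1t_r(s)\,ds=\gamma_r$. Therefore $|\tilde n(s)|\le1/(\gamma_r\Gamma)$ on a set of $s$ of positive measure, and (4) completes the proof. ∎

**Remark.** The system $S(s)$ changes only when a node crosses an endpoint of a subinterval from Step 1. Each endpoint is crossed at most once. Apart from finitely many values of $s$, there are thus at most $km$ *candidate systems*, and one of them has $\Gamma(S)\ge\gamma_r\Gamma$. Evaluating a candidate is a concave maximization over the simplex.

## 4. Sharpness and the Choice of Witnesses

In this section, we show that the constant in Theorem 2 cannot be improved. We then examine the worst-case witnesses and the optimal witnesses. We keep the notation $g$ and $f_i$ for the allocation under consideration.

**Theorem 3.** The infimum of $\Gamma_1/\Gamma$ over Gaussian instances with $m=2$ is $1-1/e$.

*Proof:* Let $K=k-1$, and take the following means and variances for small $\varepsilon>0$.

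| Alternative | Scenario 1 | Scenario 2 |
|---|---|---|
| $1$ | $N(0,\ 1/2)$ | $N(1,\ \varepsilon^3/2)$ |
| $j+1$, for $j=1,\dots,K$ | $N(-1/\varepsilon,\ 1/(2\varepsilon^2))$ | $N(-j^{-1/2},\ \varepsilon^3/2)$ |

Suppose that $I_S(n)\ge1$ and all witness sets are singletons. If alternative $j+1$ uses scenario 2, then $x=-j^{-1/2}$ in (3) gives $n_{1,1}\ge j$. If it uses scenario 1, then $x=0$ gives $n_{j+1,1}\ge1$. Consequently,

$$|n|\ge n_{1,1}+\#\{j\le K:\ j>n_{1,1}\}\ge K,$$

and so $1/\Gamma_1\ge K$.

Now allow both scenarios. Fix an integer $1\le\beta\le K$. Set $n_{1,1}=\beta$ and $n_{j+1,1}=(1-\beta/j)_+$, and give $\varepsilon$ to scenario 2 of every alternative. For small $\varepsilon$, we have $g(x)=\beta x^2$ on $x\le0$. Thus $g\ge1$ for $x\le-1$. Scenario 2 alone gives $f_{j+1}\ge1$ for $x\ge\varepsilon-j^{-1/2}$. Between these ranges,

$$g+f_{j+1}\ge\beta(j^{-1/2}-\varepsilon)^2+(1-\beta/j)_+(1-\varepsilon)^2\ge1-o(1).$$

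The total budget tends to $K-\beta\sum_{j=\beta+1}^K1/j$. Hence

$$\limsup_{\varepsilon\downarrow0}\frac{\Gamma_1}{\Gamma}\le1-\frac\beta K\sum_{j=\beta+1}^K\frac1j. \tag{9}$$

With $\beta=\lceil K/e\rceil$ and $K\to\infty$, the right side tends to $1-1/e$. Theorem 2 gives the reverse inequality. ∎

The constant $e/(e-1)$ is familiar from randomized ski rental (Karlin et al., 1994). The case $r=1$ has the same structure: one either pays for precision at the best alternative or pays separately for each competitor.

For general $r$, we need a curve that is poorly approximated by every inscribed staircase with $r$ steps. Define a continuous nonincreasing function $H:[0,1]\to(0,1]$ by $H=1$ on $[0,1/U(r)]$ and

$$H\Big(\frac{U(x)}{U(r)}\Big)=\frac{U(r-x)}{U(r)},\qquad 0\le x\le r.$$

For $r=1$, this is the equal-revenue curve of robust pricing (Bergemann & Schlag, 2008). The proof below is a calibration argument, as used in the calculus of variations.

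**Lemma 2.** For all $0=t_0\le t_1\le\dots\le t_r\le1$,

$$\sum_{j=1}^r(t_j-t_{j-1})H(t_j)\le A\triangleq\int_0^1H(u)\,du-\frac1{U(r)}.$$

*Proof:* The sum is the area of the union of the rectangles $[0,t_j]\times[0,H(t_j)]$. Raising a node from below $1/U(r)$ to $1/U(r)$ cannot decrease this area. We may therefore write $t_j=U(x_j)/U(r)$ with $0\le x_1\le\dots\le x_r\le r$. Put

$$\Psi(x)=U(r)+\int_0^xU'(z)U(r-1-z)\,dz,\qquad b=U(r)-U(r-1).$$

We claim that, for $0\le y\le x\le r$,

$$U(x)U(r-x)\le\Psi(x), \tag{10}$$

$$\Psi(y)+\big(U(x)-U(y)\big)U(r-x)\le\Psi(x)+b, \tag{11}$$

with equality in (10) for $x\le1$ and in (11) for $y=x-1$.

The two sides of (10) agree at zero. By (5), the right side minus the left side has derivative $U'(r-x)U(x-1)$. This is nonnegative, and it vanishes for $x<1$, which proves (10).

The derivative in $y$ of the left side of (11) is $U'(y)[U(r-1-y)-U(r-x)]$. The left side is therefore maximized at $y=(x-1)_+$. For $x\le1$, its maximum exceeds $\Psi(x)$ by $U(r)-U(r-x)\le b$, with equality at $x=1$. For $x>1$, the excess has derivative

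$$U'(x)\big[U(r-x)-U'(r-x)-U(r-1-x)\big]=0,$$

so it remains equal to $b$. This proves (11).

The function $\Psi$ is nondecreasing and is constant on $[r-1,r]$. Adding (10) at $x_1$ and (11) at consecutive nodes bounds the area by $(\Psi(r)+(r-1)b)/U(r)^2$. The nodes (6) attain this bound for every $s$. Averaging over $s$ with (7) shows that the bound equals $\int_{1/U(r)}^1H(u)\,du=A$. ∎

**Theorem 4.** For every $r\ge1$, the infimum of $\Gamma_r/\Gamma$ is $\gamma_r$. It is approached with $k=2$, where the competitor has Gaussian outputs and the best alternative has negated exponential outputs.

*Proof:* Let $m\ge r$ and $M=(-\infty,0)$. Define

$$W=\frac{1-H}{A},\qquad w_d=W(d/m)+\frac1m,\qquad a_d=e^{md}\quad(0\le d\le m).$$

In every scenario, alternative 1 outputs the negative of a standard exponential variable. Then $V_1(z)=z^2$, and for $y\ge1$,

$$\psi_l(-y)=\log y-1+1/y\in[\log y-1,\ \log y].$$

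Scenario $d$ of alternative 2 is Gaussian with mean $-a_d$ and variance $a_d^2w_d/(2m)$. Thus

$$\varphi_{2,d}(-y)=\frac m{w_d}\Big(1-\frac y{a_d}\Big)_+^2.$$

Step 1: We bound the unrestricted budget. Take $n_{1,l}=1/m^2$ and $n_{2,d}=w_d/m^2$. If $a_j\le y<a_{j+1}$ with $0\le j<m$, then

$$g(-y)+f_2(-y)\ge\frac jm-\frac1{m^2}+\frac{m-j-1}{m}(1-e^{-m})^2 .$$

For $y<1$, we have $f_2(-y)\ge(1-e^{-m})^2$. For $y\ge a_m$, we have $g(-y)\ge1-1/m^2$. Hence $I(n)\ge1-o(1)$ as $m\to\infty$, and

$$\frac m\Gamma\le1+\int_0^1W(u)\,du+o(1)=\frac{\gamma_r}A+o(1). \tag{12}$$

Step 2: We bound the budget with $r$ witnesses. Suppose that $I_S(n)\ge1$. After enlarging $S_2$ if necessary, write $S_2=\{e_1<\dots<e_r\}$, and put $e_0=0$. Set

$$\beta=m^2\min_ln_{1,l},\qquad q_j=m\,n_{2,e_j}/w_{e_j}.$$

Evaluating (3) at $x=-a_{e_j}$ gives

$$\beta e_j/m+\sum_{h>j}q_h\ge1,\qquad j=0,\dots,r.$$

In particular, $\beta e_r/m\ge1$. Put $t_j=\min\{e_j/m,1/\beta\}$, so that $\beta t_r=1$. Then

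$$\sum_{h>j}q_h\ge1-\beta t_j=\sum_{h>j}\beta(t_h-t_{h-1}).$$

The function $W$ is nonnegative and nondecreasing. Summation by parts and Lemma 2 therefore yield

$$m|n|\ge\beta+\sum_jq_jW(t_j)\ge\beta+\beta\sum_j(t_j-t_{j-1})W(t_j)\ge\beta+\frac{1-\beta A}{A}=\frac1A.$$

Thus $m/\Gamma_r\ge1/A$. Together with (12) and Theorem 2, this proves (1). ∎

The next two results show that worst-case witnesses have no constant guarantee, and that an exact solution can require all $km$ pairs.

**Proposition 1.** Let $\kappa=\max_{i\ge2,\,d}\sigma_{i,d_i}^2/\sigma_{i,d}^2$. Then $\Gamma_W\ge\Gamma/\kappa$. For every $\kappa\ge1$, this is sharp over Gaussian instances with $k=m=2$.

*Proof:* By (2), $\varphi_{i,d}\le\kappa\varphi_{i,d_i}$. Moving each competitor's entire budget to $d_i$ therefore reduces the exponent by a factor of at most $\kappa$.

For sharpness, give both scenarios of alternative 1 the law $N(0,\varepsilon)$. Give alternative 2 the laws $N(-1-\varepsilon,\kappa)$ and $N(-1,1)$. Taking $x=0$ in (3) gives $\Gamma_W\le(1+\varepsilon)^2/(2\kappa)$. Allocating $\sqrt\varepsilon$ to each scenario of alternative 1 and the remainder to $(2,2)$ gives $\Gamma\ge1/2-o(1)$. ∎

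The case $\kappa=1$ contains the sparsity result of Kaufmann and Koolen (2017). Any allocation supported on the critical pairs, including that of Gao et al. (2017), has exponent at most $\Gamma_W$ even for the exact $PCS_W$.

**Proposition 2.** For all $k,m\ge2$, there is a Gaussian instance whose unique optimal allocation is positive on all $km$ pairs.

*Proof:* Give every competitor the means $\mu_{i,d}=d-1$. Choose the variances so that their common costs $\varphi_d$ satisfy $\sum_{l=1}^m\varphi_d(l)=1$. Let $f=\sum_d\varphi_d/(2m)$, so that $f(l)\le1/2$ and $f'(l)>0$. Set

$$\mu_{1,l}=l+2\big(1-f(l)\big)/f'(l),$$

and choose $\sigma_{1,l}^2$ so that $\psi_l(l)=1/(k-1)$. Every allocation then satisfies

$$|n|=\sum_{i\ge2}\sum_l\big[n_{1,l}\psi_l(l)+f_i(l)\big].$$

Hence $I(n)\ge1$ implies $|n|\ge(k-1)m$. Equality holds for $n_{i,d}=1/(2m)$ and $n_{1,l}=(k-1)(1-f(l))$, because the convex function $n_{1,l}\psi_l+f$ has value one and derivative zero at $l$.

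At any optimum, each $n_{1,l}\psi_l+f_i$ must also have value one and derivative zero at $l$. Eliminating $n_{1,l}$ gives

$$f_i(l)+\tfrac12(\mu_{1,l}-l)f_i'(l)=1,\qquad l=1,\dots,m.$$

This is a triangular linear system in $(n_{i,d})_d$ with positive diagonal. It determines $f_i$, and hence each $n_{1,l}$. ∎

Although $\Gamma$ is the value of a concave maximization, optimizing the witnesses is hard.

**Theorem 5.** Deciding whether $\Gamma_1$ is at least a given rational number is NP-hard for Gaussian instances with rational parameters.

*Proof:* We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979). Given triples $C_1,\dots,C_m$ covering $3q$ elements, it asks whether some of them partition the elements. Let $B$ be a sufficiently large constant integer multiple of $mq$, and put $P_j=B^2/2+2Bj$ and $Q_j=B^2/2-2Bj$. Construct the following instance.

- Pair $(1,j)$ has law $N(B+j,P_j^2/2)$.
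- For each $j$, one competitor has law $N(j,Q_j^2/2)$ in scenario $j$.
- For each element, one competitor has law $N(j,Q_j/2)$ in every scenario $j$ for which $C_j$ contains that element.
- All remaining pairs have law $N(2B,1)$, so they cannot serve as witnesses.

A choice of witnesses assigns each element to a triple containing it. Let $h_j\le3$ elements be assigned to $C_j$. Write $y_l=2\sigma_{1,l}^2/n_{1,l}$. For a competitor $i$ with witness $j$, write $z_i=2\sigma_{i,j}^2/n_{i,j}$. Its constraints in (4) become

$$y_l+z_i\le(B+l-j)^2\qquad\text{for all } l.$$

First keep only the constraints with $l=j$. The problem then separates over $j$. By the Cauchy–Schwarz inequality, the minimum budget for index $j$ is

$$\frac{\big(P_j+\sqrt{Q_j^2+h_jQ_j}\big)^2}{B^2}=B^2+h_j-\frac{h_j^2}{4B^2}\big(1+O(m/B)\big).$$

It is attained at $z_i=B^2-y_j$ and

$$y_j=\frac{B^2P_j}{P_j+\sqrt{Q_j^2+h_jQ_j}}\in[P_j-1,P_j].$$

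The inclusion holds because the denominator lies in $[B^2,B^2+3/2]$ and $P_j\le2B^2/3$. The omitted constraints also hold, since for $l\ne j$,

$$y_l+z_i\le P_l+Q_j+1=B^2+2B(l-j)+1\le(B+l-j)^2.$$

Summing over $j$ and optimizing the assignment gives

$$4B^2\big(mB^2+3q-1/\Gamma_1\big)=\max\sum_jh_j^2+O(mq/B).$$

The maximum equals $9q$ if an exact cover exists, and it is at most $9q-2$ otherwise. Our choice of $B$ makes the error smaller than one, so a rational threshold separates the two cases. ∎

## 5. Procedure and Numerical Illustration

In this section, we give a procedure that attains the guarantee without knowing the means.

> **Witness Rounding Procedure**
>
> **Input:** The budget $T$ and the number $r$ of witnesses per competitor.
>
> **Initialize:** Run $\lfloor\sqrt T\rfloor$ replications of each pair, and substitute the sample means for $\mu$. If they leave $M$ or have no unique best alternative, finish arbitrarily.
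>
> **Optimize:** Maximize $I$ over the simplex, and form the at most $km$ candidate systems of Section 3.
>
> **Allocate:** Choose a candidate $S$ and proportions $\alpha$ that maximize $I_S(\alpha)$. Spend the remaining budget in these proportions, up to rounding.
>
> **Output:** The estimated best alternative $a$ and the system $S$.

**Corollary 1.** Under this procedure, almost surely,

$$\liminf_{T\to\infty}-\frac1T\log\big(1-PCS(a,S)\big)\ge\gamma_r\Gamma.$$

No policy reporting at most $r$ witnesses per competitor guarantees a larger multiple of $\Gamma$ on all instances.

*Proof:* The estimates converge to $\mu$, so eventually $a=1$. By joint continuity and compactness, the estimated $I_S(\alpha)$ converges to its true value uniformly in $S$ and $\alpha$. Theorem 2, applied to the estimated instance, gives $I_S(\alpha)\ge\gamma_r\Gamma-o(1)$. The final counts are $T\alpha+o(T)$, so Theorem 1 proves the first claim. Theorems 1 and 4 prove the second. ∎

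The same proof shows that searching over all witness systems with $|S_i|\le r$ attains $\Gamma_r$, and that using all scenarios attains $\Gamma$. The following values are computed from (5).

| Witnesses $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $U(r)$ | 2.718 | 4.671 | 6.667 | 8.667 | 10.667 |
| Retained fraction $\gamma_r$ | 0.632 | 0.786 | 0.850 | 0.885 | 0.906 |
| Budget factor $1/\gamma_r$ | 1.582 | 1.272 | 1.176 | 1.130 | 1.103 |

Substantial losses occur in small Gaussian problems. By (9), with $m=2$ the ratio $\Gamma_1/\Gamma$ can be at most $3/4+o(1)$ for three alternatives ($\beta=1$), and below $0.669$ for ten alternatives ($\beta=3$).

## 6. Conclusions

This paper determines the cost of representing each competitor by a few scenarios in robust R&S. Worst-case scenarios can be arbitrarily inefficient when variances differ. One suitably chosen scenario per competitor requires asymptotically at most $e/(e-1)$ times the optimal budget, and this factor is sharp in the Gaussian model. With $r$ scenarios, the sharp factor for exponential dispersion models is $U(r)/(U(r)-1)$.

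Two limitations remain. For $r\ge2$, our extremal instances use a non-Gaussian best alternative. The guarantee holds for Gaussian instances, but we have not determined their best constant. Also, the results concern the posterior exponent at fixed true means. They do not address finite budgets or the frequentist error of adaptive procedures, which can behave differently (Li & Wan, 2026).
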